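# Generalized compressive sensing matching pursuit at the optimal linear rate

Claude

*Autonomous unpublished manuscript*

This note is about how fast one can solve

$$\min L(x)\quad\text{subject to}\quad \|x\|_0\le k \tag{1}$$

for a differentiable loss $L$ on $\mathbb R^p$ that is restricted strongly convex and smooth. Nguyen, Chin and Tran [1] extended CoSaMP [2] to this problem. When the restricted condition number is close to one, they showed that the error contracts down to the noise level, by a factor of the order of the square root of its excess over one.

We modify their algorithm and obtain the factor $1-1/\sqrt\kappa$, where $\kappa$ is the restricted condition number of order $3k$. It suffices that the restricted condition number of order $4k$ is below $7+4\sqrt3\approx13.9$. The constant in front is large, but it does not depend on $k$, on $p$ or on the number of iterations. We also prove that no method which examines the loss only at sparse points achieves a smaller factor uniformly in $k$ and $p$.

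We write $\|\cdot\|$ for the Euclidean norm, $x_T$ for $x$ with the entries outside $T$ set to zero, and $H_k(x)$ for a best $k$-term approximation of $x$. Soft thresholding is $\mathcal S_\theta(x)=\operatorname{sign}(x)(|x|-\theta)_+$. Absolute values act entrywise, and ties are broken arbitrarily. Given $a\in(0,1)$, put

$$q=a^2,\qquad \gamma=1-a,\qquad m=\lfloor a^7k/280\rfloor .$$

Like CoSaMP, Algorithm 1 uses one gradient and one minimization over a small support per iteration. It differs in three ways. It exchanges at most $m$ indices at a time. It tilts the restricted problem by a decaying linear term $h$, which acts as momentum. It prunes by a running score $w$ instead of the current magnitudes.

> **Initialization:** a $k$-sparse $x$; $T\supseteq\operatorname{supp}(x)$ with $|T|=\lceil 3k/2\rceil$; $h=0$, $w=|x|$, $\theta=\sigma=0$
>
> **for** $j=0,1,2,\dots$ **do** (skip lines 2–6 if $m=0$)
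> 1. $b^j=\operatorname{argmin}\{L(y)-\langle h,y\rangle:\operatorname{supp}(y)\subseteq T\}$, $\ g=\nabla L(b^j)$
> 2. $\Gamma=$ the $m$ indices outside $T$ with largest $|g_i|$, $\ \tau=\min_{i\in\Gamma}|g_i|$
> 3. $\theta\leftarrow\max\{\tau,\ \gamma^2(\theta+2\sigma/a)\}$, $\ u=\mathcal S_\theta(g_\Gamma)$
> 4. $w\leftarrow\gamma^2w_T+(1-\gamma^2)\,|b^j-h/q|+|u|/a$
> 5. $T\leftarrow$ the $\lceil 3k/2\rceil$ indices of $T\cup\Gamma$ with largest $w_i$; then $\sigma=\max_{i\notin T}w_i$
> 6. $h\leftarrow\gamma^2\big(h+\frac a{1+a}u\big)_T$

**Algorithm 1:** Tilted CoSaMP

Algorithm 2 monitors Algorithm 1 through $G(x)=\|H_{3k}(\nabla L(x))\|$ and restarts it when it falls behind schedule. The routine Repair is a short run of soft thresholding. It is specified in the proofs, as is the constant $B_1$.

> **Initialization:** a $k$-sparse $x^0$; $x=b=x^0$, $R=2G(x^0)/q$ (halt if $R=0$)
>
> **repeat**
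> 1. start Algorithm 1 at $x$, and set $n=0$
> 2. **while** $G(b^n)\le B_1R$ **do** $b\leftarrow b^n$, $\ R\leftarrow\gamma R$, $\ n\leftarrow n+1$
> 3. $x\leftarrow\text{Repair}(b,R)$
>
> **Output** after $t$ iterations: $x^t=H_k(y)$, where $y$ has the smallest $G$ among $x^0$ and the points tested so far

**Algorithm 2:** Tilted CoSaMP with restarts

Every evaluation of the full gradient counts as an iteration, including those inside Repair. If the algorithm halts, its output stays fixed from then on.

Our assumptions are those of [1], except that we need them only at sparse base points.

**Definition 1 (Restricted strong convexity and smoothness).** The loss $L$ satisfies RSC and RSS of order $s$, with parameters $0<\rho_s^-\le\rho_s^+$, if

$$\rho_s^-\|h\|^2\le L(x+h)-L(x)-\langle\nabla L(x),h\rangle\le\rho_s^+\|h\|^2$$

whenever $|\operatorname{supp}(x)\cup\operatorname{supp}(h)|\le s$. We write $\kappa_s=\rho_s^+/\rho_s^-$ and $\delta_s=(\kappa_s-1)/(\kappa_s+1)$.

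For $L(x)=\|y-Ax\|^2$, the best $\delta_s$ is the restricted isometry constant of $A$ after optimal rescaling.

**Theorem 1.** *Let $4k\le s\le p$. Suppose that $L$ satisfies RSC and RSS with $\rho_s^-\le\rho_{3k}^-<\rho_{3k}^+\le\rho_s^+$ and*

$$\delta_s<\sqrt{1-k/s}. \tag{2}$$

*Put $\kappa=\kappa_{3k}$, and run Algorithm 2 on $L/(2\rho^+_{3k})$ with $a=1/\sqrt\kappa$. Let $x^\star$ be any $k$-sparse vector and let $\lambda=\|\nabla L(x^\star)\|_\infty$. Then for all $t\ge1$,*

$$\|x^t-x^\star\|\le C\Big(1-\frac1{\sqrt\kappa}\Big)^{t}\,\|x^0-x^\star\|+C\,\frac{\lambda\sqrt k}{\rho_{3k}^-}, \tag{3}$$

*where $C$ depends only on $\kappa$, $\kappa_s$ and $s/k$.*

For $s=4k$, condition (2) reads $\delta_{4k}<\sqrt3/2$, that is, $\kappa_{4k}<7+4\sqrt3$. From now on $\gamma=1-1/\sqrt\kappa$ and $\gamma_{\rm quad}=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. The next theorem shows that $\gamma$ cannot be lowered, even if restricted minimizations are not counted.

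**Theorem 2.** *Let $\kappa>1$ and $0\le t<k<p$. Consider a possibly randomized algorithm that evaluates $\nabla L$ at no more than $t$ points, all $s$-sparse, and outputs an $s$-sparse $\hat x$. It may also obtain all values of $L$ on $Q$ adaptively chosen coordinate subspaces of dimension at most $s$. Then there is a loss with $\kappa_p\le\kappa$ and a $k$-sparse global minimizer $x^\star$ of norm one such that*

$$\|\hat x-x^\star\|\ge\gamma^t$$

*with probability at least $1-(t+Q+1)sk/(p-k)$. If $t\le k/2$, the same holds for a quadratic loss with $\gamma_{\rm quad}^t/\sqrt2$ in place of $\gamma^t$.*

Together, the two theorems determine the number of iterations up to an additive constant.

**Corollary 1.** *Under the assumptions of Theorem 1, let $0<\epsilon<1$ and $t_\epsilon=\log(1/\epsilon)/\log(1/\gamma)$. There is $t_0$, depending only on $\kappa,\kappa_s,s/k$, such that*

$$\|x^t-x^\star\|\le\epsilon\|x^0-x^\star\|+C\lambda\sqrt k/\rho^-_{3k}\qquad\text{for all } t\ge t_\epsilon+t_0 .$$

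*If $\epsilon\ge\gamma^k$ and $p$ is large enough in terms of $k,s,Q$, no algorithm as in Theorem 2 guarantees this with fewer than $t_\epsilon$ gradients.*

At an arbitrarily small cost in the factor, the restricted minimizations can be dropped. The same argument matches the lower bound for quadratic losses.

**Theorem 3.** *Under the assumptions of Theorem 1, let $\bar\gamma\in(\gamma,1)$. If $L$ is quadratic, we allow any $\bar\gamma\in(\gamma_{\rm quad},1)$. There is an algorithm that uses only one gradient per iteration, always at an $s$-sparse point, and satisfies (3) with the factor $\bar\gamma$. Here $C$ also depends on $\bar\gamma$.*

**Remark.**

1) The factor in [1] is $\gamma_0=\sqrt{2\rho_k^+(\rho_{2k}^+-\rho_{2k}^-)}\big/\rho_{4k}^-$. For the best parameters in the sense of [1], splitting a vector into four blocks gives $\rho_{4k}^+-\rho_{4k}^-\le4(\rho_{2k}^+-\rho_{2k}^-)$. (This is the bound $\delta_{4k}\le4\delta_{2k}$ of [2], applied to the Hessian of a mollification of $L$.) Hence $\gamma\le(\kappa_{4k}-1)/2\le\gamma_0^2$. So whenever $\gamma_0<1$, condition (2) holds with $s=4k$ and our factor is at most $\gamma_0^2$.

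2) For quadratic losses, Zhao and Luo [3] prove convergence of CoSaMP when $\delta_{4k}<0.5102$, and of iterative hard thresholding with the factor $\frac{1+\sqrt5}2\delta_{3k}$. We have $\gamma<\delta_{3k}$ for every loss, and $\gamma_{\rm quad}=\delta_{3k}/\big(1+\sqrt{1-\delta_{3k}^2}\big)$. General losses are also treated in [4], and with larger supports and unaccelerated rates in [5, 6]. Momentum for sparse problems is studied in [7, 8], and [8] reaches the order $\sqrt\kappa$ up to constants and logarithms. To our knowledge, the exact factor under restricted assumptions was not known.

3) Without sparsity, $\gamma$ is attained in [9, 10] and shown to be optimal in [11]. Convex regularizers are added in [12]. These results need strong convexity on the whole space. The term $\Psi$ in our potential is taken from that line of work (see [10]). The hard losses in Theorem 2 adapt those of [11] and [13]. What is new is that selecting and pruning indices costs only a bounded factor over the whole run.

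4) Condition (2) is the sharp condition of Cai and Zhang [14] for $\ell_1$ minimization; see [15] for the Lasso. We use it only in Repair, which is a continuation method in the spirit of [16], and we do not claim that it is necessary. Exchanging few indices goes back to [17]. Charging iterations to the magnitude scales of $x^\star$ appears in [2] and [18].

5) Theorem 1 concerns the modified algorithm, which must know the RSC and RSS parameters but not $\lambda$. Unlike the bound in [1], (3) is not a one-step contraction. Our constants, including the one in the noise term, are much larger than those of [1], and we make no claim about practical speed.

We now prepare the proof of Theorem 1. After rescaling we may assume $2\rho_{3k}^+=1$ and $2\rho_{3k}^-=q$. Let $S=\operatorname{supp}(x^\star)$ and $\eta=1/(\rho_s^++\rho_s^-)\le2$. For $x,y$ supported in $U$, the standard inequalities for smooth strongly convex functions [13, Section 2.1] give

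$$q\|x-y\|\le\|(\nabla L(x)-\nabla L(y))_U\|\le\|x-y\|\qquad(|U|\le3k), \tag{4}$$

$$\|x-y-\eta(\nabla L(x)-\nabla L(y))_U\|\le\delta_s\|x-y\|\qquad(|U|\le s). \tag{5}$$

For $|U|\le s$, the upper bound in (4) holds with an extra factor $\kappa_s$. Splitting $3k$ indices into three groups of $k$, we obtain for every $2k$-sparse $x$

$$q\|x-x^\star\|-2\lambda\sqrt k\le G(x)\le2\kappa_s\|x-x^\star\|+2\lambda\sqrt k. \tag{6}$$

We also use $\|H_l(y)-x\|\le2\|y-x\|$ for $k$-sparse $x$ and $l\ge k$. Finally, define

$$\ell(R)=\max\{\|x^\star_I\|_1:\ \|x_I^\star\|\le R\},\qquad\nu(R)=\ell(R)^2/R^2 .$$

Thus $\nu(R)$ is the effective number of entries of $x^\star$ that an estimate with error $R$ can miss.

The proof rests on three lemmas, which are proved afterwards. The first says that Algorithm 1 keeps the optimal pace until the values of $\nu$ add up to a fixed fraction of $k$. The second says that this can happen only a bounded number of times. The third bounds the cost of a restart.

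**Lemma 1.** *There are $B\ge1$ and $c\in(0,1]$, depending only on $\kappa$, with the following property. Start Algorithm 1 at a $k$-sparse $x$ with $\|x-x^\star\|\le R$, and put $R_j=\gamma^jR$. If $n\ge0$ satisfies*

$$\lambda\sqrt k\le cR_n\qquad\text{and}\qquad\sum_{j=0}^{n-1}\nu(BR_j)\le ck, \tag{7}$$

*then $\|b^n-x^\star\|\le BR_n$.*

**Lemma 2.** *For all $R>0$ and $\beta\in(0,1)$, we have $\sum_{j\ge0}\nu(\beta^jR)\le4k/(1-\beta^2)$.*

**Lemma 3.** *Assume (2) and let $D\ge1$. There are $n_0$ and $c'>0$, depending only on $D,\kappa_s,s/k$, and a routine $\mathrm{Repair}(b,R)$ that evaluates at most $n_0$ gradients, all at $s$-sparse points, with the following property. If $b$ is $2k$-sparse, $\|b-x^\star\|\le DR$ and $\lambda\sqrt k\le c'R$, then it returns a $k$-sparse $x$ with $\|x-x^\star\|\le R$.*

*Proof of Theorem 1.* Set $B_1=4\kappa_sB$, $D=2B_1/(q\gamma)$ and $c_0=\min\{c,c',q/4\}$. If $G(x^0)=0$, then (6) proves the claim. Otherwise put $R_0=2G(x^0)/q$ and $R_j=\gamma^jR_0$. Call the number $j$ of tests passed so far the *level*, so that the current value of $R$ is $R_j$. Call the level *admissible* if $\lambda\sqrt k\le c_0R_j$.

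We claim that every run of Algorithm 1 that starts at an admissible level $i$ starts with $\|x-x^\star\|\le R_i$. For the first run this follows from (6), since $2\lambda\sqrt k\le G(x^0)$.

Suppose that such a run fails its test at an admissible level $j=i+n$. Then

$$\sum_{l=i}^{j-1}\nu(BR_l)>ck, \tag{8}$$

because otherwise Lemma 1 and (6) would give $G(b^n)\le B_1R_j$. In particular $n\ge1$. The last accepted point satisfies $G(b)\le B_1R_{j-1}$, so $\|b-x^\star\|\le DR_j$ by (6). Lemma 3 now proves the claim for the next run.

The ranges of summation in (8) are disjoint for different runs. By Lemma 2, there are at most $4/(c(1-\gamma^2))$ failures at admissible levels. So while the level is admissible, all but at most

$$t_1=1+\frac{4(n_0+1)}{c(1-\gamma^2)}$$

iterations raise the level, and the algorithm does not halt.

Let $j$ be the level after $t$ iterations. Either $j\ge t-t_1$ or $R_j<\lambda\sqrt k/c_0$. The point $y$ that defines the output has $G(y)\le B_1R_j/\gamma$. Hence (6) gives

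$$\|x^t-x^\star\|\le\frac2q\Big(\frac{B_1}{\gamma}\Big(\gamma^{t-t_1}R_0+\frac{\lambda\sqrt k}{c_0}\Big)+2\lambda\sqrt k\Big).$$

Since $R_0\le(4/q)(\kappa_s\|x^0-x^\star\|+\lambda\sqrt k)$, this proves (3). ∎

*Proof of Lemma 1.* In this proof $C$ denotes constants that depend only on $\kappa$. At a given iteration, $T$ and $h$ are the values used in line 1, and $b,g,\Gamma,\tau,\theta,u,w,\sigma$ are the values computed in that iteration. Primes refer to the next iteration. Let $e=b-x^\star$.

Since $g_T=h$, (4) gives

$$q\|b-x_T^\star\|\le\|h-\nabla L(x^\star_T)_T\|\le\|h\|+\|x^\star_{T^c}\|+2\lambda\sqrt k .$$

Using (4) once more,

$$\|e\|+\|g_{T\cup\Gamma}\|\le C\big(\|h\|+\|x^\star_{T^c}\|+\lambda\sqrt k\big). \tag{9}$$

Suppose first that $m=0$, so that $k<280/a^7$, $h=0$ and $T$ never changes. We have $\|x^\star_{T^c}\|\le R$. If $\|x_{T^c}^\star\|>R_n$, then $\gamma R_j<\|x^\star_{T^c}\|\le R_j$ for some $j<n$, and so $\nu(BR_j)>\gamma^2/B^2$. This contradicts (7) once $c\le a^7\gamma^2/(280B^2)$. Hence $\|x^\star_{T^c}\|\le R_n$, and (9) proves the lemma. From now on $m\ge1$, so that $m\ge a^7k/560$.

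*Step 1: notation.* Define

$$r=g-h-u,\qquad z=b-\frac hq-\frac ua,\qquad d=h+\frac a{1+a}u,\qquad\bar x=b-h-u=z+\frac{1-q}q\,d,$$

$$\zeta=z-x^\star,\qquad \pi=h+u-qe,\qquad v=\bar x-x^\star=(1-q)e-\pi,\qquad M=\|x^\star_{T^c}\|_1 .$$

The vector $r$ vanishes on $T$. It satisfies $|r_i|\le\theta$ and $r_iu_i=\theta|u_i|$ for all $i$, and $|r_i|\ge\tau$ on $\Gamma$. Outside $T$ we have $w=|z|$. On $T'$ we have

$$d'=\gamma^2d,\qquad w'=\gamma^2w+(1-\gamma^2)|z'|. \tag{10}$$

Since $1-\gamma^2=a(1+\gamma)\ge a$, line 4 gives $|z|\le w/a$. Also $|d|\le\frac q{1+a}w$. Indeed, this is an equality outside $T$, and on $T$ it follows from (10) by induction, starting from $h=0$. Consequently $|\bar x|\le2w/a$.

Put $\omega=2\gamma^2\sigma/a$, and let $\Omega=(T\cup\Gamma)\setminus T'$ be the set of the $m$ discarded indices. Then $\theta'=\max\{\tau',\gamma^2\theta+\omega\}$, and

$$\gamma^2|\bar x_i|\le\omega\,1_{i\in\Omega},\qquad\gamma^2(|z_i|+w_i)\le\omega\qquad(i\notin T'). \tag{11}$$

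*Step 2: the potential.* Let $g^\star=\nabla L(x^\star)$ and

$$\phi(x)=L(x)-L(x^\star)-\langle g^\star,x-x^\star\rangle-\tfrac q2\|x-x^\star\|^2 .$$

Then $\nabla\phi(b)=\pi+r-g^\star$. Our potential is $V=\Psi+W+\frac a8m\theta^2$, where

$$\Psi=(1-q)\phi(b)-\tfrac12\|\pi\|^2,\qquad W=\sum_iW_i,$$

$$W_i=\tfrac q2\Big[\zeta_i^2+(|x^\star_i|-w_i)_+^2+\tfrac14(w_i-|x_i^\star|)_+^2\Big].$$

The set $U=S\cup T\cup\Gamma\cup\Gamma'$ has at most $k+\lceil3k/2\rceil+2m\le3k$ elements. On vectors supported in $U$, the function $\phi$ is convex and $(1-q)$-smooth. Therefore [13, Theorem 2.1.5]

$$(1-q)\big[\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle\big]\ge\tfrac12\|(\nabla\phi(x)-\nabla\phi(y))_U\|^2 .$$

We apply this to the pairs $(x,y)=(b,x^\star)$, $(x^\star,b')$ and $(b,b')$. Expanding the squares gives, in turn,

$$\Psi\ge\langle\pi,r-g^\star\rangle, \tag{12}$$

$$\Psi'\le\langle\pi'+r'-g^\star,v'\rangle-\tfrac12\|(r'-g^\star)_{\Gamma'}\|^2, \tag{13}$$

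$$\Psi'-\Psi\le\langle\pi'+r',v'-v\rangle+\langle r,\pi'-\pi\rangle-\tfrac12\|r_{T'}\|^2-(1-q)\langle g^\star,e'-e\rangle. \tag{14}$$

Outside $T$ we have $\pi=u+qx^\star$, so $\langle\pi,r\rangle\ge-q\theta M\ge-\frac a8m\theta^2-2M^2/m$. Thus (12) yields

$$W\le V+2M^2/m+2\lambda\sqrt k\,\|\pi\|. \tag{15}$$

Next, add $(1-\gamma^2)$ times (13) to $\gamma^2$ times (14), and use $\|(r'-g^\star)_{\Gamma'}\|^2\ge\frac12m\tau'^2-m\lambda^2$. We get

$$\Psi'-\gamma^2\Psi\le\sum_iE_i-\tfrac a4m\tau'^2+\mathcal N, \tag{16}$$

where $\mathcal N=2\lambda\sqrt k\,(\|e\|+\|e'\|+\|v'\|)+k\lambda^2$ and

$$E_i=(\pi_i'+r_i')(v_i'-\gamma^2v_i)+\gamma^2r_i(\pi_i'-\pi_i)-\tfrac{\gamma^2}2r_i^2\,1_{i\in T'} .$$

We bound $E_i+W_i'-\gamma^2W_i$ one coordinate at a time. In Steps 3 and 4 we write $\xi=x_i^\star$ and drop the index $i$ from vectors.

*Step 3: coordinates in $T'$.* Here $r'=0$ and $\pi'=-q\zeta'$. By (10), $v'-\gamma^2v=\zeta'-\gamma^2\zeta$. Let $y=|z'|-|\xi|$, with positive and negative parts $y_\pm$. Since $\zeta'^2\ge y^2$, the first term of $E_i$ satisfies

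$$-q\zeta'(\zeta'-\gamma^2\zeta)\le\tfrac q2\big[\gamma^2\zeta^2-\zeta'^2-(1-\gamma^2)(y_+^2+y_-^2)\big].$$

The other two terms vanish unless $i\in\Gamma$. In that case $\pi'-\pi=-qz'-u$, and their sum is at most

$$\gamma^2\big[q|r|(|\xi|+y_+)-\tfrac12r^2\big]\le\theta'|\xi|+\tfrac12\gamma^2q^2y_+^2 .$$

By (10), $w'-|\xi|=\gamma^2(w-|\xi|)+(1-\gamma^2)y$. Convexity, and the inequality $(\alpha+\beta)^2\le\alpha^2/\gamma+\beta^2/a$, give respectively

$$(|\xi|-w')_+^2\le\gamma^2(|\xi|-w)_+^2+(1-\gamma^2)y_-^2,$$

$$(w'-|\xi|)_+^2\le\gamma^3(w-|\xi|)_+^2+(1+\gamma)(1-\gamma^2)y_+^2 .$$

When we add these bounds, the terms in $y_-^2$ cancel. The coefficient of $y_+^2$ is at most $\frac q2[\gamma^2q-\frac12(1-\gamma^2)]$, which is nonpositive because $2\gamma^2a\le1+\gamma$. Hence

$$E_i+W_i'-\gamma^2W_i\le\theta'|\xi|\,1_{i\in\Gamma}-\tfrac18a^3\gamma^2(w-|\xi|)_+^2. \tag{17}$$

*Step 4: coordinates outside $T'$.* Here

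$$\pi'=u'+q\xi,\qquad v'-\gamma^2v=-u'-(1-\gamma^2)\xi-\gamma^2\bar x,\qquad q\zeta'^2=(u'+a\xi)^2 .$$

Since $1-\gamma^2=2a-q$, the first term of $E_i$ equals

$$\gamma^2q\xi^2-q\zeta'^2-\theta'|u'|-(1-\gamma^2)r'\xi-\gamma^2\bar x\,(u'+q\xi+r').$$

The second term is zero if $i\in T$. Otherwise it equals $\gamma^2r(u'-u)\le\gamma^2\theta|u'|$. Moreover $W_i'\le q\zeta'^2$ because $w'=|z'|$, and $W_i\ge q\xi^2-q|\xi|(|z|+w)$. With (11) we obtain

$$E_i+W_i'-\gamma^2W_i\le(\gamma^2\theta+\omega-\theta')|u'|+(\theta'+2\omega)|\xi|+\omega\theta'1_{i\in\Omega}\le3\theta'|\xi|+\omega\theta'1_{i\in\Omega}. \tag{18}$$

*Step 5: one iteration.* At least $k/2$ indices of $T'$ lie outside $S$, and each of them has $w_i\ge\sigma$. These indices pay for the pruning. Summing (17) and (18),

$$\sum_iE_i+W'-\gamma^2W\le3\theta'(M+M')+m\omega\theta'-\tfrac{a^5}{64}k\omega^2 .$$

We also have $\theta'^2\le\tau'^2+\gamma^3\theta^2+\omega^2/a$. Multiplying by $a(1+a)m/8$ and using $(1+a)\gamma\le1$ gives

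$$\tfrac{a+q}8m\theta'^2\le\tfrac a4m\tau'^2+\gamma^2\tfrac a8m\theta^2+\tfrac14m\omega^2 .$$

Add the last two displays to (16), and use

$$m\omega\theta'\le\tfrac q{16}m\theta'^2+\tfrac4qm\omega^2,\qquad3\theta'(M+M')\le\tfrac q{16}m\theta'^2+\tfrac{36}{qm}(M+M')^2 .$$

The coefficient of $\omega^2$ is $m(4/q+1/4)-a^5k/64$, which is nonpositive by the choice of $m$. We conclude that

$$V'\le\gamma^2V+\frac{36}{qm}(M+M')^2+\mathcal N. \tag{19}$$

*Step 6: induction.* We now mark iteration $j$ by a superscript. At $j=0$ we have $h=0$, $\|x^\star_{T^c}\|\le R$, $m\theta^2\le\|g_\Gamma\|^2$, $\Psi\le\frac12\|e\|^2$ and $\|w-|x^\star|\|\le R+\|\zeta\|$. Since $\lambda\sqrt k\le R$, (9) gives $V^0,W^0\le KR^2$ for some $K$ that depends only on $\kappa$.

Let $0\le l\le n$, and assume that $W^j\le(K+1)R_j^2$ for all $j<l$. Because $w_{T'}$ is a best $|T'|$-term approximation of $w$, every iteration satisfies

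$$\|x^\star_{(T')^c}\|\le\big\|w_{T'}-|x^\star|\big\|\le2\big\|w-|x^\star|\big\|\le2\sqrt{8W/q}.$$

Hence $\|x^\star_{(T^j)^c}\|\le CR_j$ for $j\le l$. Next, $\|u\|=a\|z_{T^c}\|\le\|\zeta\|+\|x^\star_{T^c}\|$, so $\|u^j\|\le CR_j$ for $j<l$. Line 6 then gives $\|h^{j+1}\|/R_{j+1}\le\gamma(\|h^j\|/R_j+C)$, so $\|h^j\|\le CR_j$ for $j\le l$. By (9), there is $B\ge1$, depending on $\kappa$ but not on $c$ or $l$, such that

$$\|x^\star_{(T^j)^c}\|,\ \|e^j\|,\ \|v^j\|,\ \|\pi^j\|\le BR_j\qquad(j\le l). \tag{20}$$

In particular $M^j,M^{j+1}\le\ell(BR_j)$ for $j<l$. If $l\ge1$, divide (19) at iteration $j$ by $R_{j+1}^2$, sum over $j<l$, and apply (15) at iteration $l$. With (7), this gives

$$\frac{W^l}{R_l^2}\le K+\frac Ck\sum_{j<l}\nu(BR_j)+C\sum_{j\le l}\frac{\lambda\sqrt k}{R_j}\le K+Cc\,(1+1/a).$$

For $c$ small enough the right side is at most $K+1$, which closes the induction. The lemma is (20) with $j=l=n$. ∎

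*Proof of Lemma 2.* Let $f$ be the nonincreasing step function on $(0,\infty)$ that takes the value $1/|x_i^\star|$ on an interval of length $|x_i^\star|^2$ for each $i\in S$, and is zero afterwards. Then $\int f^2\le k$. The average $\bar f(u)=u^{-1}\int_0^uf$ is also nonincreasing.

The number $\|x_I^\star\|_1$ is the integral of $f$ over a set of measure $\|x_I^\star\|^2$. Hence $\ell(R)\le R^2\bar f(R^2)$, and

$$\nu(R)\le R^2\bar f(R^2)^2\le\frac1{1-\beta^2}\int_{\beta^2R^2}^{R^2}\bar f^{\,2}.$$

Sum this over the radii $\beta^jR$ and apply Hardy's inequality $\int_0^\infty\bar f^{\,2}\le4\int_0^\infty f^2$. ∎

*Proof of Lemma 3.* Write $\delta=\delta_s$ and put

$$\varepsilon=\min\Big\{1,\ \tfrac18\Big(\sqrt{(1-\delta^2)(s/k-1)}-\delta\Big)\Big\},\qquad\beta=\frac{\sqrt{s/k}+\delta\varepsilon}{\sqrt{s/k}+\varepsilon},\qquad\theta_t=\frac{7DR}{\delta\varepsilon^2\sqrt k}\,\beta^t .$$

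By (2) we have $\varepsilon>0$, and $2/3\le\beta<1$.

Let $\bar b$ keep the entries of $b$ that exceed $DR/(\varepsilon\sqrt k)$ in magnitude. Then $S'=S\cup\operatorname{supp}(\bar b)$ has at most $(1+\varepsilon^2)k$ elements. The vector $\xi=x^\star-\bar b$ is supported in $S'$, and $\|\xi\|\le3DR/\varepsilon$. The routine computes

$$z^0=0,\qquad y^t=\mathcal S_{\theta_t}(z^t),\qquad z^{t+1}=y^t-\eta\nabla L(\bar b+y^t).$$

It returns $H_k(\bar b+y^{n_0})$, where $n_0$ is the first index with $\theta_{n_0}\le(1-\delta)R/(8\sqrt k)$. If some $\bar b+y^t$ is not $s$-sparse, it halts the algorithm. We choose $c'$ so small that $\eta\lambda\sqrt s\le\varepsilon\theta_{n_0}\sqrt k$, which is at most $R$.

Set $y^{-1}=0$, $U_t=S'\cup\operatorname{supp}(y^{t-1})\cup\operatorname{supp}(y^t)$ and $f^t=(\theta_t-|z^t|)_+$. We prove by induction on $t\le n_0$ that

- (a) $|U_t|<s$;
- (b) $\|(z^{t+1}-z^t)_U\|\le\delta\varepsilon\theta_t\sqrt k$ whenever $U\supseteq U_t$ and $|U|\le s$;
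- (c) $\|f^t_{U_t\setminus S'}\|\le\varepsilon\theta_t\sqrt k$.

For $t=0$ we have $U_0=S'$, which gives (a) and (c). By (5), $\|z^1_U\|\le2\|\xi\|+R\le7DR/\varepsilon$, which is (b).

Assume (a)–(c) at some $t<n_0$, and write $\theta=\theta_{t+1}$. Choose $U$ with $U_t\subseteq U\subseteq U_t\cup\operatorname{supp}(y^{t+1})$, as large as possible subject to $|U|\le s$. Put $y=y^{t+1}_U$ and $F=U\setminus S'$. By (b) and the choice of $\beta$,

$$\max\big\{\|y-y^t\|,\ \|(f^{t+1}-f^t)_U\|\big\}\le\|(z^{t+1}-z^t)_U\|+(\theta_t-\theta)\sqrt s\le\varepsilon\theta\sqrt k. \tag{21}$$

Since $f^{t+1}$ vanishes on $U\setminus U_t$, (c) and (21) give $\|f_F^{t+1}\|\le3\varepsilon\theta\sqrt k$. The vector $u=z_U^{t+1}-y$ has $|u_i|=\theta-f_i^{t+1}$ on $U$. Thus

$$\|u_{S'}\|\le(1+\varepsilon)\theta\sqrt k,\qquad\|u_F\|\ge\theta\sqrt{|F|}-3\varepsilon\theta\sqrt k .$$

Let $e=y-\xi$. On $F$ we have $e_iu_i\ge0$. Together with (5) and (21), this yields

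$$\sqrt{(\|e\|-\|u_{S'}\|)^2+\|u_F\|^2}\le\|e+u\|\le\delta\|y^t-\xi\|+\eta\lambda\sqrt s\le\delta\|e\|+2\varepsilon\theta\sqrt k. \tag{22}$$

By Cauchy–Schwarz, the left side is at least $\delta(\|e\|-\|u_{S'}\|)+\sqrt{1-\delta^2}\,\|u_F\|$. Therefore

$$\sqrt{(1-\delta^2)|F|}\le(\delta+6\varepsilon)\sqrt k .$$

If $|U|=s$, then $\sqrt{|F|}\ge\sqrt{s-k}-\varepsilon\sqrt k$, which contradicts the definition of $\varepsilon$. So $|U|<s$, and by maximality $y=y^{t+1}$ and $U\supseteq U_{t+1}$. This proves (a) at $t+1$. Property (b) follows from (5) and (21). Property (c) follows from (21), because at each index of $U_{t+1}\setminus S'$ one of $f^t$ and $f^{t+1}$ vanishes.

By (a), the routine does not halt early. Finally, (22) at the last step gives

$$(1-\delta)\|y^{n_0}-\xi\|\le4\theta_{n_0}\sqrt k\le(1-\delta)R/2,$$

so the returned vector is within $R$ of $x^\star$. ∎

*Proof of Theorem 2.* Let $a=1/\sqrt\kappa$ and $q=a^2$. We first construct a $q$-strongly convex, 1-smooth function $f$ on $\mathbb R^k$ with the following *chain property*: if $1\le i<k$ and $x$ is supported in $\{1,\dots,i-1\}$, then $\nabla f(x)$ is supported in $\{1,\dots,i\}$.

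Let $\xi$ be the positive vector with $\sum_{l>i}\xi_l^2=\gamma^{2i}$ for $0\le i<k$. Thus $\xi_i^2=a(1+\gamma)\gamma^{2i-2}$ for $i<k$. For $1\le i<k$, let $w^i$ have the entries $0$ at $l<i$, $-a\gamma\xi_i$ at $i$, and $q\xi_l$ at $l>i$. Let $P$ be the convex hull of $0,w^1,\dots,w^{k-1}$, and define

$$f(x)=\frac q2\|x-\xi\|^2+\max_{y\in P}\Big\{\langle y,x-\xi\rangle-\frac{\|y\|^2}{2(1-q)}\Big\}.$$

The second term is convex, and its gradient is the projection of $(1-q)(x-\xi)$ onto $P$. So $f$ is $q$-strongly convex and 1-smooth, with minimizer $\xi$.

Let $x$ be supported in $\{1,\dots,i-1\}$. Let $y$ be the projection of $(1-q)(x-\xi)$ onto the convex hull of $w^1,\dots,w^i$, and put $v=(1-q)(x-\xi)-y$. For $l>i$ we have $y_l=q\xi_l$, so $v_l=-\xi_l$. Also $y_i\ge-a\gamma\xi_i$, so $v_i\le-\gamma\xi_i$. Therefore

$$\langle v,y\rangle\ge\langle v,w^i\rangle\ge a\gamma^2\xi_i^2-q\gamma^{2i}=q\gamma^{2i+1}>0,$$

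while $\langle v,w^l\rangle=q\gamma^{2l-1}\le q\gamma^{2i+1}$ for $l>i$. It follows that $y$ is also the projection onto $P$. Hence $\nabla f(x)_l=-q\xi_l+y_l=0$ for $l>i$, which is the chain property.

For the quadratic case, take instead the unit vector $\xi$ with $\xi_i$ proportional to $\gamma_{\rm quad}^i$, and let

$$f(x)=\tfrac12(x-\xi)^\top\Big(\tfrac{1+q}2I-\tfrac{1-q}4J\Big)(x-\xi).$$

Here $J$ has ones on the two diagonals next to the main one, $J_{kk}=\gamma_{\rm quad}$, and zeros elsewhere. Since $\|J\|\le2$, the Hessian has its spectrum in $[q,1]$. Since $\gamma_{\rm quad}+1/\gamma_{\rm quad}=2(1+q)/(1-q)$, the vector $\nabla f(0)$ is supported in $\{1\}$. The Hessian is tridiagonal, so the chain property holds. For $t\le k/2$ we have $\sum_{l>t}\xi_l^2\ge\gamma_{\rm quad}^{2t}/2$.

In either case write $f=\frac q2\|\cdot\|^2+f_0$. Draw a uniformly random injection $\iota:\{1,\dots,k\}\to\{1,\dots,p\}$, and set

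$$L(x)=\tfrac q2\|x\|^2+f_0(x_{\iota(1)},\dots,x_{\iota(k)}).$$

Treat the output as one more query. Call a query made after $i$ gradient evaluations *lucky* if its support contains some $\iota(l)$ with $l>i$.

Consider a simulated run in which every such query, lucky or not, is answered with the arguments $l>i$ of $f_0$ set to zero. By the chain property, a query made after $i$ gradient evaluations then depends only on $\iota(1),\dots,\iota(i)$ and the random choices of the algorithm. So each query is lucky with probability at most $sk/(p-k)$.

If no query is lucky, the real run equals the simulated one, and $\|\hat x-x^\star\|^2\ge\sum_{l>t}\xi_l^2$. A union bound and an average over $\iota$ finish the proof. ∎

*Proof of Theorem 3.* The proof of Theorem 1 uses Algorithm 1 only through Lemma 1 and the $2k$-sparsity of its iterates. It therefore suffices to give a gradient method with these two properties, with $\bar\gamma$ in place of $\gamma$ and with $B,c$ depending on $\kappa,\kappa_s,\bar\gamma$.

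Let $\gamma_*=\gamma$, or $\gamma_*=\gamma_{\rm quad}$ in the quadratic case. For every $N$ there are coefficients $\alpha_{ji}$, depending only on $N$ and $\kappa$, such that the points $\tilde y^j=x-\sum_{i<j}\alpha_{ji}\nabla f(\tilde y^i)$ satisfy

$$\|\tilde y^N-x_f\|\le2\sqrt\kappa\,\gamma_*^N\|x-x_f\| \tag{23}$$

for every $q$-strongly convex, 1-smooth $f$ (quadratic in the second case) with minimizer $x_f$. This is [10, Theorem 3] in general, and the classical Chebyshev bound for quadratics.

Fix $\varepsilon\in(0,1/2]$ and put $m_j=\lfloor\varepsilon^{j+1}k\rfloor$. A *block* starts at a $k$-sparse $y^0=x$ with $T_0=\operatorname{supp}(x)$. For $j<N$, it forms $T_{j+1}$ by adding to $T_j$ the $m_j$ indices outside $T_j$ where $|\nabla L(y^j)|$ is largest, and it sets

$$y^{j+1}=x-\sum_{i\le j}\alpha_{j+1,i}\nabla L(y^i)_{T_{i+1}} .$$

The next block starts at $H_k(y^N)$. The points $y^0,\dots,y^{N-1}$ of the successive blocks form the sequence $b^0,b^1,\dots$, and all of them are $2k$-sparse.

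Suppose that $\|x-x^\star\|\le R$ and $\lambda\sqrt k\le R$. Let $C_N$ denote constants that depend only on $N,\kappa,\kappa_s$. By (6) and induction, $\|y^j-x^\star\|$ and $G(y^j)$ are at most $C_NR$.

Let $U$ consist of $T_N$ and the indices of the $m_N$ largest entries of $|x^\star_{T_0^c}|$. Then $|U\cup S|\le3k$. Since $\|x^\star_{T_0^c}\|_1\le\ell(R)$,

$$\|x^\star_{U^c}\|\le\ell(R)/\sqrt{m_N+1}\le\ell(R)/\sqrt{\varepsilon^{N+1}k}.$$

Moreover $|U\setminus T_{j+1}|\le2\varepsilon^{j+2}k\le2\varepsilon(m_j+1)$, and each entry of $\nabla L(y^j)$ outside $T_{j+1}$ has square at most $G(y^j)^2/(m_j+1)$. Hence

$$\|\nabla L(y^j)_{U\setminus T_{j+1}}\|\le\sqrt{2\varepsilon}\,G(y^j).$$

Now let $f$ be the restriction of $L$ to vectors supported in $U$. The last display and (4) give $\|y^N-\tilde y^N\|\le C_N\sqrt\varepsilon R$ by induction. As in (9), $\|x_f-x^\star\|\le C_N(\|x^\star_{U^c}\|+\lambda\sqrt k)$. With (23) we obtain

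$$\|H_k(y^N)-x^\star\|\le4\sqrt\kappa\,\gamma_*^NR+C_N\Big(\sqrt\varepsilon R+\frac{\ell(R)}{\sqrt{\varepsilon^{N+1}k}}+\lambda\sqrt k\Big).$$

Choose $N$ so that the first term is at most $\bar\gamma^NR/2$. Choose $B\ge1$ so that $\|y^j-x^\star\|\le B\bar\gamma^NR$ for all $j<N$. Under (7), each block completed by iteration $n$ starts at a radius $R$ with $\ell(R)\le BR\sqrt{ck}$ and $\lambda\sqrt k\le cR$. Taking first $\varepsilon$ and then $c$ small enough makes the right side above at most $\bar\gamma^NR$. Induction over the blocks gives the conclusion of Lemma 1 with the factor $\bar\gamma$. ∎
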